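# Role of normalization in spectral clustering: exact misclassification rates for stochastic blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering applies $k$-means to the leading eigenvectors of an adjacency matrix, with or without degree normalization. For two-class stochastic blockmodels, Sarkar and Bickel compared the two variants through the spread of the embedded points within a class, which served as a proxy for the error. We determine the misclassification rate itself, up to a factor $1+o(1)$. The result covers any fixed number of classes, any invertible positive connectivity matrix, every normalization $D^{-a}AD^{-a}$ with $0\le a<1$, and expected degrees from order $\log n$ up to $o(n)$. In the balanced planted partition all these methods have the same error exponent, and the usual choice $a=1/2$ has strictly the smallest constant. When the classes differ in density, normalization can divide the spread by nearly four and still increase the error exponentially. We also obtain a law of large numbers and a Poisson limit for the number of misclassified nodes.

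## 1. Introduction

Many networks consist of groups of nodes with similar patterns of connection, and recovering these groups is a basic statistical task. Spectral clustering represents each node by its entries in a few leading eigenvectors and then clusters the resulting points. The user must decide whether to take the eigenvectors of the adjacency matrix $A$ or of the normalized matrix $D^{-1/2}AD^{-1/2}$, where $D$ holds the degrees.

Under the stochastic blockmodel both choices are consistent, so a comparison needs something finer than an upper bound on the error. Sarkar and Bickel [10] computed the asymptotic within-class variance of both embeddings, for two classes and expected degree $d\gg\log n$. They found that normalization lowers this variance over a wide range of parameters, by a factor approaching four when the classes are nearly disconnected. Later comparisons have used Gaussian approximations to the embedded points [4, 8, 11].

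However, a misclassified node lies of order $\sqrt d$ standard deviations away from its class center. Neither a variance nor a central limit theorem determines the probability of such an event. Error exponents are not sufficient either, since in the simplest blockmodel the two methods have the same exponent.

In this paper we compute the probability of misclassification including its constant factor. To first order, the position of a node is a function of the number of neighbors it has in each class, and this function determines the exponent. The next term is $d$ times smaller. It consists of Gaussian noise inherited from the neighbors and a drift caused by the node's own influence on them, and it determines the constant.

Two consequences stand out. For equal classes with a common within-class probability and a common between-class probability, normalization always reduces the error, by an explicit factor. For two equal classes of different densities with few edges between them, normalization is exponentially worse, although the variance ratio there is close to $1/4$.

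The results are asymptotic, and for $a\ge1/2$ the expected error is computed outside an explicit rare event. Section 3.1 explains when this event can be ignored.

## 2. Preliminaries and import of previous work

**Definition 2.1 (A stochastic blockmodel).** Fix $K\ge2$, positive proportions $\pi_1,\dots,\pi_K$ summing to one, and a symmetric invertible $K\times K$ matrix $B$ with nonnegative entries. The $n$ nodes are split into classes $C_k$ of sizes $n_k=n\pi_k+O(1)$. Let $z_i$ be the class of node $i$ and $Z$ the $n\times K$ membership matrix. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli$(\rho_nB_{z_iz_j})$ variables.

Put $d=n\rho_n$. The *profile* $u_i\in[0,\infty)^K$ of node $i$ has coordinates $u_{ir}=d^{-1}\sum_{j\in C_r}A_{ij}$. For $i\in C_k$ its mean is $m_k+O(1/n)$, where $m_{kr}=\pi_rB_{kr}$. We write $|u|=\sum_ru_r$, $\mu_k=|m_k|$ and $\mu_*=\min_k\mu_k>0$.

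Fix $a\in[0,1)$. Let $D_i$ be the degree of node $i$, replaced by $1$ if $i$ is isolated, and set
$$w_i=(D_i/d)^a,\qquad W=\operatorname{diag}(w_i),\qquad L=d^{-1}W^{-1}AW^{-1}.$$
Thus $L$ is a multiple of $D^{-a}AD^{-a}$. Let the columns of $\hat Q\in\mathbb R^{n\times K}$ be orthonormal eigenvectors for the $K$ eigenvalues of $L$ largest in absolute value. As in [9, 10], we apply $k$-means to the rows $\hat Q_i$. The output may be any global minimizer of the $k$-means objective with $K$ clusters. The unnormalized method is $a=0$ and the normalized method is $a=1/2$.

### 2.1. Quality metrics

Write $\langle y\rangle_k$ for the average of $y_j$ over $j\in C_k$. The metrics of [10], denoted there by $d_{kl}^2$, are
$$\Delta_{kl}^2=\frac1{n_k}\sum_{i\in C_k}\|\hat Q_i-\langle\hat Q\rangle_l\|^2 .$$
Our main metric is the number $M$ of misclassified nodes, after the clusters are labeled so as to make this number smallest.

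**Assumption 2.2.** We have $\rho_n\to0$ and $\liminf d/\log n>0$. If $a\ge1/2$, we also have $\liminf 2\mu_*d/\log n>1$.

This assumption is in force throughout. It includes the semi-sparse regime of [10], and it allows disconnected graphs.

For $a\ge1/2$, let $\mathcal G$ be the event that every edge has an endpoint of degree at least $d/\log d$. For $a<1/2$, let $\mathcal G$ be the whole sample space. A Chernoff bound for each endpoint and a union bound over pairs give
$$\mathbb P(\mathcal G^c)\le n\,e^{-(2\mu_*-o(1))d}\to0\qquad(a\ge1/2).\tag{2.1}$$

The main results are stated in Section 3. Sections 4 and 5 analyze the embedding to first and second order, and Section 6 derives the error rates.

### 2.2. Import of previous work

Tang and Priebe [11] extended the variance formulas of [10] to random dot product graphs and proved central limit theorems for $d\gg\log^4n$. They, and Cape, Tang and Priebe [4], compare embeddings by the Chernoff information between the limiting Gaussians. Park and Hao [8] prove a central limit theorem for the family $D^{-a}AD^{-a}$ when $d\gg\log^2n$, and compare its members by a Gaussian Bayes error. These criteria are surrogates for the error rate.

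For two symmetric classes, Abbe, Fan, Wang and Zhong [1] showed that the adjacency method attains the optimal exponent at logarithmic degree. Deng, Ling and Strohmer [5] showed that Laplacian methods attain the exact recovery threshold in the same model. Zhang [12] found the exact exponent of a trimmed, eigenvalue-weighted adjacency method when there is one within-class and one between-class probability. Zhou [13] bounds the risk of a spectral likelihood-ratio refinement by a constant multiple of an oracle risk. The last two papers allow sparser graphs than we do. None of these results identifies the constant factor, or the exponent of the normalized method for general $B$.

We borrow several ideas. Degree profiles and their Poisson large deviations are central in Abbe and Sandon [2]. Deleting a node to gain independence is the leave-one-out method of [1, 5]. Our treatment of low-degree nodes follows the approach of Hoffman, Kahle and Paquette [7]. Besides textbook facts, we use two published inequalities.

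**Theorem 2.3** ([3], Corollary 3.12 and Remark 3.13). *Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by one in absolute value. Let $\sigma^2=\max_i\sum_j\mathbb EX_{ij}^2$. For a universal $C$ and all $t\ge0$, $\mathbb P(\|X\|\ge C\sigma+t)\le ne^{-t^2/C}$.*

**Theorem 2.4** ([6], Theorem 4). *The expectation of a continuous convex function of a sample sum from a finite population is no larger under sampling without replacement than under sampling with replacement.*

Rows of matrices are treated as column vectors, and $e_k$ is the $k$th unit vector. The norm $\|\cdot\|$ is the Frobenius norm for $n\times K$ matrices and the operator norm for square ones. The largest row norm is $\|\cdot\|_\infty$. The letters $c,C$ denote positive constants independent of $n$. We write $X_n\sim Y_n$ if the ratio tends to one, in probability when it is random. Table 1 collects the population quantities.

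**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $\psi(u)$ | $\lvert u\rvert^{-a}u$, with $\psi(0)=0$ |
| $c_k$ | $\psi(m_k)$, the center of class $k$ |
| $G$ | $\sum_k\pi_kc_kc_k^\top$ |
| $b_{kl}$ | $G^{-1}(c_k-c_l)$ |
| $h_{kl}(u)$ | $(c_k-c_l)^\top G^{-1}\{\psi(u)-(c_k+c_l)/2\}$, the margin of $k$ over $l$ |
| $T$ | inverse of the matrix with columns $\mu_k^{-2a}m_k$ |
| $\phi(u)$ | $\lvert u\rvert^{-2a}Tu$, so that $\phi(m_k)=e_k$ |
| $\dot\psi_k,\ \dot\phi_k$ | Jacobians of $\psi,\phi$ at $m_k$ |
| $\Lambda_k(u)$ | $\sum_r\{u_r\log(u_r/m_{kr})-u_r+m_{kr}\}$ |

The $c_k$ form a basis of $\mathbb R^K$, and so
$$c_k^\top G^{-1}c_l=\mathbf 1\{k=l\}/\pi_k.\tag{2.2}$$

## 3. Main results

We begin with the distances, because the within-class covariances enter the error formula. Let
$$\Sigma_k=\dot\psi_k\operatorname{diag}(m_k)\dot\psi_k^\top=\mu_k^{-2a}\{\operatorname{diag}(m_k)-a(2-a)m_km_k^\top/\mu_k\}.$$

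**Theorem 3.1.** *For $k\ne l$,*
$$\Delta_{kk}^2\sim\frac{\operatorname{tr}(G^{-1}\Sigma_k)}{nd},\qquad\Delta_{kl}^2\sim\frac1n\Big(\frac1{\pi_k}+\frac1{\pi_l}\Big).$$

For $K=2$, $a\in\{0,1/2\}$ and $d\gg\log n$, these are the two main theorems of [10]. Corresponding covariance formulas at higher degrees appear in [8, 11]. Our principal result is the next theorem.

Suppose now that all entries of $B$ are positive. Define a drift and a covariance by
$$\eta(u)=\Big(\sum_r\frac{u_r}{\mu_r^{2a}}\Big)T\phi(u)-2a\sum_r\frac{u_r}{\mu_r}e_r,$$
$$\Gamma(u)=\sum_ru_r\,\dot\phi_r\operatorname{diag}(m_r)\dot\phi_r^\top=\sum_r\frac{u_r}{\mu_r^{4a}}\,T\Big\{\operatorname{diag}(m_r)-4a(1-a)\frac{m_rm_r^\top}{\mu_r}\Big\}T^\top .$$
Let $h^*_{kl}$ be defined like $h_{kl}$, but with the centers and $G$ replaced by
$$c_k^*=c_k+\frac1d\Big\{\frac{\eta(m_k)}{\mu_k^a}-\frac{a(1-a)}{2\mu_k}c_k\Big\},\qquad G^*=\sum_k\pi_k\Big(c_k^*c_k^{*\top}+\frac{\Sigma_k}d\Big).$$
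With $\Phi$ the standard normal distribution function, put $p_{kl}(0)=0$ and
$$p_{kl}(u)=\Phi\Bigg(-\frac{d\,|u|^ah_{kl}^*(u)+b_{kl}^\top\eta(u)}{\sqrt{b_{kl}^\top\Gamma(u)b_{kl}}}\Bigg),\qquad u\neq0.\tag{3.1}$$
The denominator is positive. Indeed, $\Gamma(u)$ is positive definite unless $a=1/2$, in which case its kernel consists of the constant vectors. The vector $b_{kl}$ is not constant, since $b_{kl}^\top c_k>0>b_{kl}^\top c_l$.

Let $dU^{(k)}$ have independent Binomial$(n_r,\rho_nB_{kr})$ coordinates, $r=1,\dots,K$. Define
$$R_k=\sum_{l\ne k}\mathbb E\,p_{kl}(U^{(k)}),\qquad J_k=\min\Big\{\Lambda_k(u):u\ge0,\ \min_{l\ne k}h_{kl}(u)\le0\Big\},$$
and let $R=\sum_k\pi_kR_k$ and $J=\min_kJ_k$.

**Theorem 3.2.** *Let $B$ have positive entries. Then $0<J_k<\infty$ and $R_k=e^{-(J_k+o(1))d}$. Moreover:*

1. *Uniformly over $i\in C_k$,*
$$\mathbb P(i\text{ is misclassified},\ \mathcal G)\sim R_k .$$
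*Consequently $\mathbb EM/n=(1+o(1))R+O(\mathbb P(\mathcal G^c))$.*
2. *If $nR\to\infty$, then $M/(nR)\to1$ in probability.*
3. *If $nR\to\lambda\in[0,\infty)$, then $M$ converges in law to Poisson$(\lambda)$.*

In particular, $\mathbb P(M=0)\to1$ if and only if $nR\to0$. We write $R(a)$, $J(a)$ and $J_k(a)$ when comparing methods. In the most symmetric model the formula has a closed form.

**Corollary 3.3.** *Let $\pi_k=1/K$, $B_{kk}=\alpha$ and $B_{kl}=\gamma$ for $k\neq l$, where $x=\gamma/\alpha\in(0,\infty)\setminus\{1\}$. Put $\alpha_n=\rho_n\alpha$, $\gamma_n=\rho_n\gamma$ and $t=|\log x|/2$. Then*
$$R(a)\sim(K-1)\,\frac{\big\{\sqrt{\alpha_n\gamma_n}+\sqrt{(1-\alpha_n)(1-\gamma_n)}\big\}^{2n/K}}{(4\pi n\sqrt{\alpha_n\gamma_n}/K)^{1/2}}\;H(\sigma_a),$$
*where*
$$H(\sigma)=\frac12\coth\frac t2+2\sum_{y=1}^\infty\sinh(ty)\,\Phi(-y/\sigma),$$
$$\sigma_a^2=\frac{2\sqrt x(1+x)+2(K-2)x^2}{(1-x)^2}-\frac{8a(1-a)\sqrt x}{1+(K-1)x}.$$
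*The constant $H(\sigma_a)$ is uniquely minimized at $a=1/2$. In particular,*
$$\frac{R(1/2)}{R(0)}\to\frac{H(\sigma_{1/2})}{H(\sigma_0)}<1.\tag{3.2}$$

**Remark.** For $K=2$, the limiting ratio of normalized to unnormalized variance found in [10] is $\frac14+\frac{3x}{2(1+x^2)}$. Table 2 evaluates it beside (3.2). As $x\to0$ the variance ratio tends to $1/4$, whereas the error ratio tends to one.

**Table 2.** Limiting ratios, normalized over unnormalized, for two symmetric classes.

| $x$ | 0.001 | 0.01 | 0.05 | 0.1 | 0.25 |
|---|---|---|---|---|---|
| Variance | 0.25 | 0.26 | 0.32 | 0.40 | 0.60 |
| Error | 1.00 | 0.82 | 0.66 | 0.68 | 0.83 |

When the classes have different densities, the two metrics can point in opposite directions.

**Corollary 3.4.** *Let $K=2$, $\pi_1=\pi_2$ and $B=\begin{pmatrix}\alpha&\gamma\\\gamma&\beta\end{pmatrix}$, with $\alpha>\beta>0$, $\gamma>0$ and $\gamma^2\ne\alpha\beta$. Put $\tau_a=(c_1+c_2)/|c_1+c_2|$. With $\mathrm{KL}$ the Kullback–Leibler divergence,*
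$$J_k(a)=\mu_k\big\{1-e^{-\mathrm{KL}(\tau_a\,\|\,m_k/\mu_k)}\big\}.$$
*For fixed $\alpha$ and $\beta$:*

1. *If $\gamma$ is close enough to $\sqrt{\alpha\beta}$, then $J(1/2)>J(0)$, so normalization is exponentially better.*
2. *If $\gamma$ is small enough, then $J(1/2)<J(0)$, so normalization is exponentially worse. Yet in both classes the limiting variance ratio tends to $1/4$ as $\gamma\to0$.*

In the second case, take $d=\kappa\log n$ with $1/J(0)<\kappa<1/J(1/2)$. With probability tending to one, the unnormalized method recovers the classes exactly and the normalized method does not.

### 3.1. The exceptional event

An isolated edge gives $D^{-1/2}AD^{-1/2}$ the eigenvalues $\pm1$, which can displace an informative eigenvector. The event $\mathcal G$ rules out this difficulty, which was already noted in [10]. It places no restriction on parts 2 and 3 of Theorem 3.2.

In part 1, we have $\mathbb EM\sim nR$ whenever $a<1/2$. By (2.1), the same holds for $a\ge1/2$ if $\liminf(2\mu_*-J)d/\log n>1$. Lemma 6.1 shows that $J_k<\mu_k$ unless $\pi_k$ is strictly the largest proportion. Hence, in both corollaries, $\mathbb EM\sim nR$ for every $a$ as soon as $\mu_*d\ge\log n$.

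## 4. Analysis of the embedding to first order

We show that $\psi(u_i)$ describes every row of $\hat Q$, outside an event that is negligible even compared with $R$. Fix a constant $N>0$, on which the other constants may depend. In this section all $o(1)$ terms are deterministic. Let
$$S=\{j:\|u_j-m_{z_j}\|>1/\log d\},\qquad s=\lceil\log^3d\rceil .$$

**Lemma 4.1.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)=o(e^{-Nd})$ on which $\|A-\rho_nZBZ^\top\|\le C\sqrt d$, all degrees are at most $Cd$, and no node has more than $s$ neighbors in $S$. On $\mathcal E$,*
$$\sum_j\|u_j-m_{z_j}\|^2\le Cn/d.\tag{4.1}$$

*Proof.* Since $\log n=O(d)$, the first two properties follow from Theorem 2.3 and the Chernoff bound. Multiplying $A-\rho_nZBZ^\top$ by $Z/d$ gives (4.1).

For the third property, fix distinct nodes $i,j_1,\dots,j_s$. The edges among them change each profile by at most $s/d$. The remaining edges at $j_1,\dots,j_s$ are independent. By Bernstein's inequality, the probability that all of $j_1,\dots,j_s$ are neighbors of $i$ and lie in $S$ is at most $(C\rho_ne^{-cd/\log^2d})^s$. Summing over the $n^{s+1}$ choices gives at most $ne^{-c'd\log d}$. ∎

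Let $\bar W=\operatorname{diag}(\mu_{z_j}^a)$ and $\bar L=n^{-1}\bar W^{-1}ZBZ^\top\bar W^{-1}$. The matrix $\bar L$ has $K$ nonzero eigenvalues, with absolute values in $[c,C]$. Its range is that of $Z$, and we write $\bar\Pi$ for the projector onto this range.

For a set $I$ of nodes, a superscript $I$ refers to the graph in which all edges meeting $I$ are deleted. Let $\Pi^I$ be the projector onto the leading $K$-dimensional eigenspace of $L^I$, with ties broken by a fixed rule, and let $\Pi=\Pi^\emptyset$.

**Lemma 4.2.** *On $\mathcal E\cap\mathcal G$, uniformly over sets $I$ of bounded size,*
$$\|L^I-\bar L\|+\|\Pi^I-\bar\Pi\|\le C/\log d .$$
*Moreover, if $L^IY=Y\Omega^\top+\Theta$, where $\Omega$ is $K\times K$ and $\|\Omega^{-1}\|\le C$, then*
$$\Pi^IY=Y+(\mathrm{Id}-\bar\Pi)\Theta\Omega^{-\top}+o(\|\Theta\|).\tag{4.2}$$

*Proof.* On an edge, $L_{ij}=d^{2a-1}(D_iD_j)^{-a}$. By the definition of $\mathcal G$, and because $a<1$,
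$$\max_{i,j}L_{ij}\le d^{-c},\qquad\sum_{j\notin S}L_{ij}^2\le\frac Cd\Big(\frac{D_i}d\Big)^{1-2a}\le d^{-c}.\tag{4.3}$$
The $S\times S$ block of $L$ has at most $s$ nonzero entries per row, so its norm is at most $sd^{-c}$. The $S\times S^c$ block has at most $s$ nonzero entries per column. By Cauchy–Schwarz and (4.3), its squared norm is at most $sd^{-c}$. Since $0\le L^I_{ij}\le CL_{ij}$, the same bounds hold for $L^I$ up to a constant.

The rows of $L^I$ in $I$ vanish. By (4.1), the rows of $\bar L$ in $S\cup I$ form a matrix of norm at most $C\sqrt{|S\cup I|/n}\le C\log d/\sqrt d$. Outside $S\cup I$ we have $A^I=A$ and $w_j^I=\mu_{z_j}^a+O(1/\log d)$, so Lemma 4.1 controls that block. This bounds $\|L^I-\bar L\|$. The Davis–Kahan theorem then bounds $\|\Pi^I-\bar\Pi\|$.

For (4.2), the matrix $Y_\perp=(\mathrm{Id}-\Pi^I)Y$ satisfies
$$Y_\perp\Omega^\top=L^IY_\perp-(\mathrm{Id}-\Pi^I)\Theta .$$
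By Weyl's inequality, $\|L^IY_\perp\|=o(\|Y_\perp\|)$. Hence $\|Y_\perp\|\le C\|\Theta\|$, and (4.2) follows. ∎

The effect of deleting edges can be written exactly. Suppose that $LWF=WF\Omega^\top$, where $F$ has rows $f_j$. Equivalently,
$$d^{-1}\sum_{j'}A_{jj'}f_{j'}=w_j^2\,\Omega f_j\quad\text{for all }j.\tag{4.4}$$
Let $\tilde Y$ have rows $w_j^If_j$ for $j\notin I$ and zero rows in $I$. Then $\Theta=L^I\tilde Y-\tilde Y\Omega^\top$ has zero rows in $I$, and its other rows are
$$\theta_j=\frac1{w_j^I}\Big\{\big(w_j^2-(w_j^I)^2\big)\Omega f_j-\frac1d\sum_{i\in I}A_{ij}f_i\Big\}.\tag{4.5}$$
These vanish unless $j$ has a neighbor in $I$.

**Proposition 4.3.** *The event $\mathcal E$ can be chosen so that, on $\mathcal E\cap\mathcal G$, there is an orthogonal matrix $O$ with*
$$\max_i\|\sqrt n\,O\hat Q_i-G^{-1/2}\psi(u_i)\|=o(1).\tag{4.6}$$
*In particular $\|\hat Q\|_\infty\le C/\sqrt n$. Moreover, if $i\in C_k$ is assigned to cluster $l\ne k$, then $h_{kl}(u_i)\le o(1)$.*

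*Proof.* Let $\chi=\sqrt n\|\hat Q\|_\infty\ge1$.

*Deleting one node.* Apply (4.5) with $I=\{i\}$, $WF=\hat Q$ and $\Omega$ the diagonal matrix of leading eigenvalues. For a neighbor $j$ of $i$,
$$\|\theta_j\|+\|\tilde Y_j-\hat Q_j\|\le C\big(\|\hat Q_j\|/D_j+L_{ij}\|\hat Q_i\|\big).$$
For $j\notin S$ we have $\|\hat Q_j\|/D_j\le C\chi/(d\sqrt n)$. For the at most $s$ neighbors in $S$, the eigenvector equation and (4.3) give $\|\hat Q_j\|/D_j\le Cd^{-c}\chi/\sqrt n$. Also $\sum_jL_{ij}^2\le\|L\|^2\le C$. Therefore $\|\Theta\|+\|\tilde Y-\hat Q\|\le C\chi/\sqrt n$, and (4.2) yields
$$\|\Pi-\Pi^{\{i\}}\|\le\|(\mathrm{Id}-\Pi^{\{i\}})\hat Q\|\le C\chi/\sqrt n .$$
Put $Y=\Pi\bar WZ$ and $Y^i=\Pi^{\{i\}}\bar WZ$. Then
$$\|Y\|_\infty+\|Y-Y^i\|+\|Y^i\|_\infty\le C\chi.\tag{4.7}$$

*Using independence.* Let $S_i$ be the set of rows of $Y^i-\bar WZ$ with norm above $(\log d)^{-1/2}$. It is independent of the edges at $i$. By Lemma 4.2, $|S_i|\le Cn/\log d$ on $\mathcal E\cap\mathcal G$.

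Let $\kappa_n=(\log\log d)^{-1/2}$. Consider the event that, for some $i$, this size bound holds and $i$ has more than $\kappa_nd$ neighbors in $S_i$. Its probability is at most
$$n\{C/(\kappa_n\log d)\}^{\kappa_nd}=o(e^{-Nd}).$$
We remove this event from $\mathcal E$.

*The uniform bound.* We have
$$(LY)_i-\psi(u_i)=\sum_jL_{ij}(Y_j-w_je_{z_j}).$$
The terms with $j\in S$ contribute at most $Csd^{-c}\chi$. In the other terms, replacing $Y_j$ by $Y_j^i$ costs $o(\chi)$, by Cauchy–Schwarz, (4.3) and (4.7). After this replacement, the terms with $j\in S_i\setminus S$ contribute at most
$$C\chi\,\frac{\min(\kappa_n,D_i/d)}{(D_i/d)^a}\le C\chi\kappa_n^{1-a}.$$
The remaining terms contribute $o(1)$, because $\sum_{j\notin S}L_{ij}\le C(D_i/d)^{1-a}\le C$. Thus
$$\max_i\|(LY)_i-\psi(u_i)\|=o(\chi).$$

The rows of $\bar L\bar WZ$ are $c_{z_j}+O(1/n)$, so Lemma 4.2 gives $(LY)^\top LY/n=G+o(1)$. Hence $\hat Q$ equals $LY\{(LY)^\top LY\}^{-1/2}$ up to an orthogonal matrix. It follows that $\chi\le C\|LY\|_\infty\le C+o(\chi)$. Therefore $\chi\le C$, and (4.6) holds.

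*The clustering step.* By (4.1) and (4.6), the points $\sqrt n\,O\hat Q_i$ have total squared distance $o(n)$ from the points $G^{-1/2}c_{z_i}$. The optimal $k$-means cost is thus $o(n)$. So each of the $K$ distinct points $G^{-1/2}c_k$ has a centroid within distance $o(1)$, and we label the clusters accordingly.

Every node is assigned to a nearest centroid, which gives the assertion about $h_{kl}$. Since $h_{kl}(m_k)>0$, this labeling makes $o(n)$ errors. It is therefore the labeling that defines $M$. ∎

## 5. Analysis of the embedding to second order

A shift of order $1/d$ in the decision boundary changes the error by a constant factor. We therefore need the rows, the centroids and the metric to accuracy $o(1/d)$, conditionally on some nodes having atypical profiles.

Fix $\nu\ge0$ and a set $I$ of $\nu$ nodes. If $\nu\ge2$, assume $d=O(\log n)$. In this section a prime replaces the superscript $I$. For $i\in I$, let $N_i$ be the set of neighbors of $i$ outside $I$, and let $U_{ir}=|N_i\cap C_r|/d$.

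Let $\mathbb P_U$ denote probability conditional on $(U_i)_{i\in I}$. Under $\mathbb P_U$ the matrix $A'$ keeps its original law. The sets $N_i\cap C_r$ are uniform subsets of $C_r\setminus I$ of given sizes, independent of each other and of $A'$.

Choose $\varepsilon<\mu_*/(4K)$ so that every $h_{kl}$ is positive within distance $2\varepsilon$ of $m_k$. Put
$$S_0=\{j\notin I:\|u_j'-m_{z_j}\|>\varepsilon\}.$$
Then $\mathbb E|S_0|\le ne^{-2\kappa_0d}$ for some $\kappa_0>0$. Let $\mathcal H$ be the event that $|S_0|\le ne^{-\kappa_0d}$, that $I$ contains no edge, and that the sets $N_i$ are disjoint from each other and from $S_0$. For bounded $U_i$, Markov's inequality and a union bound give
$$\mathbb P_U(\mathcal H^c)\le e^{-\kappa_0d}+Cde^{-2\kappa_0d}+\mathbf 1\{\nu\ge2\}\,Cd^2/n\le e^{-cd}.\tag{5.1}$$

For the rest of this section, the $U_i$ lie in a fixed compact subset of $(0,\infty)^K$, and $B$ is positive unless $\nu=0$. Let $\mathcal F=\mathcal E\cap\mathcal G\cap\mathcal H$.

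Each value of $(U_i)$ has probability at least $e^{-Cd}$, with $C$ independent of $N$. So $\mathbb P_U(\mathcal E^c)\to0$ if $N$ is large. An edge violating $\mathcal G$ cannot meet $I$, so the argument for (2.1), applied to $A'$, gives $\mathbb P_U(\mathcal G^c)\to0$. Thus $\mathbb P_U(\mathcal F)\to1$. Statements in probability below refer to $\mathbb P_U$. They hold along every sequence of choices of $I$ and $(U_i)$, and hence uniformly.

On $\mathcal F$, the weights $w_j$ lie in $[c,C]$ outside $S_0$, and so do the $w_j'$ outside $S_0\cup I$. All weights are at least $1/d$. Every row used below is bounded by a power of $d$, so the rows in $S_0$ contribute $O(e^{-cd})$ to class averages. We use this without further comment.

**Lemma 5.1.** *On $\mathcal F$ there is a unique $F\in\mathbb R^{n\times K}$ such that $WF$ spans the leading eigenspace and $\langle f\rangle_k=e_k$ for all $k$. Write $V=LWF=WF\Omega^\top$, $g_j=f_j-e_{z_j}$ and $\zeta_j=\sum_{j'}A_{jj'}g_{j'}$. The rows of $V$ are*
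$$v_j=w_j\Omega f_j=\psi(u_j)+\frac{\zeta_j}{d\,w_j},\tag{5.2}$$
*and*
$$\|WF\|_\infty\le C,\qquad\|\Omega^{-1}-T\|\le\frac C{\sqrt d},\qquad\langle\|g\|^2\rangle_k\le\frac Cd,\qquad\langle\|\zeta\|^2\rangle_k\le C .$$

*Proof.* Row $j$ of $LWZ-WZT^{-\top}$ is $\psi(u_j)-w_j\mu_{z_j}^{-2a}m_{z_j}$, which is $O(\|u_j-m_{z_j}\|)$. By (4.1) this matrix has norm $O(\sqrt{n/d})$. By (4.2), so does $\Pi WZ-WZ$.

The rows of $\Pi WZ$ are bounded, by Proposition 4.3. Hence $\|W^{-1}\Pi WZ-Z\|\le C\sqrt{n/d}$, and the matrix of class averages of $W^{-1}\Pi WZ$ is $\mathrm{Id}+O(d^{-1/2})$. Multiplying on the right by its inverse gives $F$, together with uniqueness and the bounds on $WF$ and $g$.

Comparing $LWF=WF\Omega^\top$ with the equation for $WZ$ gives $\|WF(\Omega-T^{-1})^\top\|\le C\sqrt{n/d}$. The singular values of $WF$ are at least $c\sqrt n$, which proves the bound on $\Omega$. Equation (5.2) restates (4.4).

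Finally, $Z^\top(F-Z)=0$. The $\zeta_j$ are therefore the rows of $(A-\rho_nZBZ^\top)(F-Z)$, whose norm is $O(\sqrt n)$. ∎

Let $\hat G=V^\top V/n$. Up to an orthogonal matrix, $\sqrt n\,\hat Q=V\hat G^{-1/2}$. The algorithm is thus $k$-means on the $v_j$ with the inner product given by $\hat G^{-1}$. Denote its centroids by $\hat c_k$. Also put
$$\xi_j=\sqrt d\,(u_j-m_{z_j}),\qquad\Xi=\sqrt d\,\max_k\|\langle\xi\rangle_k\|.$$

**Lemma 5.2.** *We have $\Xi=o_P(1)$ and $\mathbb E_Ue^{\lambda\Xi}\le C_\lambda$ for each fixed $\lambda>0$. The empirical covariance of $(v_j)_{j\in C_k}$ is $\Sigma_k/d+o_P(1/d)$. The quantity*
$$d\,\big\{\|\langle v\rangle_k-c_k^*\|+\|\hat c_k-c_k^*\|+\|\hat G-G^*\|\big\}$$
*is $o_P(1)$, and on $\mathcal F$ it is at most $C(1+\Xi)$.*

*Proof.* Each coordinate of $\sqrt d\langle\xi\rangle_k$ is $O(d/n)$ plus $O(1/n)$ times a centered binomial edge count of variance $O(nd)$. Its moment generating function tends to one at every fixed argument, because $d/n\to0$. This proves the claims about $\Xi$.

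For $j\notin I$, the $\xi_j$ have bounded moments of every order, and two of them share only one edge variable. For $j\in I$, we have $\|\xi_j\|\le C\sqrt d$. The Chebyshev and Markov inequalities give
$$\langle\xi\xi^\top\rangle_k=\operatorname{diag}(m_k)+o_P(1),\qquad\langle\|\xi\|^4\rangle_k=o_P(d),\qquad\langle\|\xi\|^3\rangle_k=o_P(\sqrt d).\tag{5.3}$$
On $\mathcal F$ we also have $\langle\|\xi\|^2\rangle_k\le C$, by (4.1).

*Linearization.* For $j\in C_k\setminus S_0$, (5.2) and Taylor's theorem give
$$v_j=c_k+d^{-1/2}\dot\psi_k\xi_j+O\big((\|\xi_j\|^2+\|\zeta_j\|)/d\big),$$
$$f_j=\Omega^{-1}T^{-1}\big(e_k+d^{-1/2}\dot\phi_k\xi_j\big)+O\big((\|\xi_j\|^2+\|\zeta_j\|)/d\big).$$
The first line and (5.3) give the covariance formula. Since $\|\xi_j\|\le C\sqrt d$ on $\mathcal F$, the covariance is also $O(1/d)$ on $\mathcal F$. Subtracting the class average in the second line gives
$$\langle\|\sqrt d\,g-\dot\phi_k\xi\|^2\rangle_k=o_P(1).\tag{5.4}$$

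*Class averages.* Direct differentiation shows that
$$\tfrac12\sum_rm_{kr}\,\partial_r^2\psi(m_k)=-\frac{a(1-a)}{2\mu_k}c_k .$$
A second-order expansion and (5.3) therefore give
$$\langle\psi(u)\rangle_k=c_k-\frac{a(1-a)}{2\mu_kd}c_k+o_P(1/d).$$
On $\mathcal F$, a first-order expansion gives $\langle\psi(u)\rangle_k=c_k+O((1+\Xi)/d)$.

Next, $\sum_{j\in C_k}\zeta_j=\sum_jd\,u_{jk}\,g_j$, and $g$ has zero class averages. Using (5.3), (5.4) and $\pi_rm_{rk}=\pi_km_{kr}$, we get
$$\langle\zeta\rangle_k=\sum_r\frac{n_r}{n_k}\langle\sqrt d\,g\,\xi^\top\rangle_r\,e_k=\sum_rm_{kr}\dot\phi_re_k+o_P(1)=\eta(m_k)+o_P(1).$$
The last step uses $\dot\phi_re_k=\mu_r^{-2a}Te_k-2ae_r/\mu_r$. By Cauchy–Schwarz, on $\mathcal F$,
$$\langle\zeta/w\rangle_k=\mu_k^{-a}\langle\zeta\rangle_k+O(d^{-1/2})=O(1).$$
Averaging (5.2) now proves both assertions for $\langle v\rangle_k$. Together with the covariance estimates, they give the assertions for $\hat G$.

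By Proposition 4.3 and the choice of $\varepsilon$, only nodes in $S_0\cup I$ can be misclassified on $\mathcal F$. The $v_j$ are bounded, so $\hat c_k-\langle v\rangle_k=O(e^{-cd}+1/n)=o(1/d)$. ∎

The next lemma is the key step. It identifies the law of the correction $\zeta_i$ at a node with an atypical profile.

**Lemma 5.3.** *For $i\in I$ and each fixed $\lambda>0$, $\mathbb E_U[e^{\lambda\|\zeta_i\|};\mathcal F]\le C_\lambda$. If $U_i\to u_i^\circ$ for each $i\in I$, then the $\zeta_i$ converge jointly in law to independent $\mathcal N(\eta(u_i^\circ),\Gamma(u_i^\circ))$ vectors.*

*Proof.* *Removing the influence of $I$.* Work on $\mathcal F$, and apply (4.5) to the matrix $F$ of Lemma 5.1. There are $O(d)$ nonzero rows $\theta_j$, each of size $O(1/d)$. Hence $\|\Theta\|=O(d^{-1/2})$ and $\|\bar\Pi\Theta\|=O(n^{-1/2})=o(d^{-1/2})$. By (4.2),
$$\Pi'\tilde Y=\tilde Y+\Theta\Omega^{-\top}+o(d^{-1/2}).\tag{5.5}$$

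In this proof, averages are taken over $C_k\setminus I$. By Cauchy–Schwarz, the class averages of $(W')^{-1}\Pi'\tilde Y$ are $e_k+O((nd)^{-1/2})=e_k+o(1/d)$. Thus there is a matrix
$$F'=(W')^{-1}\Pi'\tilde Y\,\{\mathrm{Id}+o(1/d)\}\tag{5.6}$$
whose class averages are exactly $e_k$. It is the only matrix with these averages for which $W'F'$ spans the leading eigenspace of $L'$. It is therefore a function of $A'$ alone.

For $j\notin I$ put $g_j'=(f_j'-e_{z_j})\mathbf 1\{j\notin S_0\}$, and set $g'=0$ if no such $F'$ exists. By (5.5) and (5.6), on $\mathcal F$ we have $\langle\|g'-g\|^2\rangle_k=o(1/d)$, and $g_j'-g_j=o(1)$ uniformly outside $S_0\cup I$. In particular,
$$\max_j\|g_j'\|\le C,\qquad\langle\|g'\|^2\rangle_k\le C/d,\qquad\|\langle g'\rangle_k\|\le d^{-2}.\tag{5.7}$$

Now sum the rows of (5.6) over $N_i$. The remainder in (5.5) contributes $o(1)$, by Cauchy–Schwarz. Substituting (4.5), we obtain
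$$\zeta_i=\sum_{j\in N_i}g_j'+\sum_{j\in N_i}\Big\{\frac{\Omega^{-1}f_i}{d\,(w_j')^2}-\Big(\frac{w_j^2}{(w_j')^2}-1\Big)f_j\Big\}+o(1).\tag{5.8}$$
On $\mathcal F$ the $o(1)$ is deterministic and the second sum is bounded.

*Exponential moments.* The event (5.7) depends only on $A'$ and contains $\mathcal F$. Given $A'$ in this event, Theorem 2.4 shows that, for each fixed $y\in\mathbb R^K$,
$$\mathbb E_U\Big[\exp\Big(y^\top\sum_{j\in N_i}g_j'\Big)\,\Big|\,A'\Big]\le\prod_r\langle e^{y^\top g'}\rangle_r^{\,dU_{ir}}\le(1+C_y/d)^{Cd}.$$
This is bounded, which proves the first assertion.

*The drift.* By (5.2) and the first assertion, $f_i=\phi(U_i)+o_P(1)$. Since $N_i$ is sampled independently of $A'$, the averages over $N_i$ of $\|u_j'-m_{z_j}\|$ and of $\|g_j'\|$ are $o_P(1)$. Also, for $j\in N_i$,
$$w_j^2/(w_j')^2-1=2a/D_j'+O(d^{-2}).$$
The second sum in (5.8) is therefore $\eta(U_i)+o_P(1)$.

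*The noise.* For $j\in C_r\setminus I$, let $\omega_j=g_j'-\dot\phi_r(u_j'-m_r)$. This is a function of $A'$. By (5.4), its mean square over the class is $o_P(1/d)$. By (5.7) and the edge count estimate used for $\Xi$, its class average is $o_P(1/d)$. Given $A'$, the sum of the $\omega_j$ over $N_i$ thus has mean and variance $o_P(1)$. Consequently
$$\sum_{j\in N_i}g_j'=\sum_r\dot\phi_r\sum_{j\in N_i\cap C_r}(u_j'-m_r)+o_P(1).$$

Condition now on the sets $N_i$, which are disjoint with probability tending to one. The $l$th coordinate of the inner sum is $O(d/n)$ plus $1/d$ times a centered count of edges from $N_i\cap C_r$ to $C_l\setminus I$. Edges with both ends in $\bigcup_iN_i$ contribute variance $O(\rho_n)$ and can be dropped.

The remaining counts are independent over $(i,r,l)$. They are binomial, with variances $(1+o(1))d^2U_{ir}m_{rl}$. The central limit theorem gives independent Gaussian limits with covariances $\Gamma(u_i^\circ)$. ∎

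### 5.1. Derivation of the distance formulas

*Proof of Theorem 3.1.* Take $I=\emptyset$. On $\mathcal F$,
$$n\Delta_{kl}^2=\big\langle(v-\langle v\rangle_l)^\top\hat G^{-1}(v-\langle v\rangle_l)\big\rangle_k .$$
By Lemma 5.2, for $l=k$ this is $\{\operatorname{tr}(G^{-1}\Sigma_k)+o_P(1)\}/d$. The trace is positive because $\dot\psi_k$ is invertible for $a<1$. For $l\ne k$, the expression converges to $(c_k-c_l)^\top G^{-1}(c_k-c_l)$, which equals $1/\pi_k+1/\pi_l$ by (2.2). ∎

## 6. Analysis of the misclassification rate

From now on $B$ is positive. Since $\rho_n\to0$, Stirling's formula gives
$$\mathbb P(U^{(k)}=u)=e^{-d\Lambda_k(u)+o(d)},\tag{6.1}$$
uniformly over bounded sets of nonnegative points of $d^{-1}\mathbb Z^K$. On such sets, changing the $n_r$ by $O(1)$ changes these probabilities by a factor $1+o(1)$. For any $N$, we have $\mathbb P(|U^{(k)}|>C)\le e^{-Nd}$ if $C$ is large.

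The function $\Lambda_k$ is continuous and strictly convex, has compact sublevel sets, and vanishes only at $m_k$. Since $h_{kl}(m_k)>0>h_{kl}(m_l)$, it follows that $0<J_k<\infty$. The next lemma locates the profiles responsible for errors. It does not require the minimizer defining $J_k$ to be unique.

**Lemma 6.1.** *Fix $k$ and write $U=U^{(k)}$. There are $\delta>0$ and disjoint compact sets $\mathcal B_{kl}\subset(0,\infty)^K$, $l\ne k$, possibly empty, with union $\mathcal B_k$, such that:*

1. *If $\min_lh_{kl}(u)\le\delta$ and $\Lambda_k(u)\le J_k+\delta$, then $u\in\mathcal B_k$. On $\mathcal B_{kl}$, we have $h_{kr}>\delta$ for $r\ne k,l$.*
2. *$R_k\sim\sum_{l\ne k}\mathbb E[p_{kl}(U);U\in\mathcal B_{kl}]$ and $R_k=e^{-(J_k+o(1))d}$.*
3. *$\mathbb P(U\in\mathcal B_{kl},\ d\,h_{kl}(U)\le y)\le Ce^{Cy}R_k$ for all $y\ge0$.*

*Moreover, $J_k<\mu_k$ if $\pi_l\ge\pi_k$ for some $l\ne k$.*

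*Proof.* Suppose that $h_{kl}(u)\le0$ and that $u$ has a zero coordinate. The map $\psi$ has inverse $y\mapsto|y|^{a/(1-a)}y$, and $h_{kl}$ is affine in $\psi$. So the path
$$u(t)=\psi^{-1}\big((1-t)\psi(u)+tc_l\big)$$
stays in $\{h_{kl}\le0\}$. If $u\ne0$, the path is smooth and the zero coordinates grow linearly. Then $\Lambda_k(u(t))-\Lambda_k(u)\le ct\log t+O(t)<0$ for small $t$. If $u=0$, the path follows the ray through $m_l$, along which $\Lambda_k$ initially decreases.

Hence all minimizers defining $J_k$ have positive coordinates. The last assertion of the lemma also follows, because $\Lambda_k(0)=\mu_k$ and $h_{kl}(0)=(1/\pi_l-1/\pi_k)/2$.

Let $u$ be a minimizer. No $h_{kl}(u)$ is negative, since otherwise we could move toward $m_k$. If $h_{kl}(u)=0$, then $\nabla h_{kl}(u)$ is parallel to $\nabla\Lambda_k(u)\ne0$. But the gradients $\nabla h_{kl}(u)$, $l\ne k$, are linearly independent, because the $b_{kl}$ are and the Jacobian of $\psi$ is invertible. So exactly one $h_{kl}$ vanishes at $u$.

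The minimizers therefore split into disjoint compact sets indexed by $l$. Let $\mathcal B_{kl}$ be a finite union of small closed balls whose interiors cover the $l$th set. Choose the balls so that, on each doubled ball, the coordinates and one partial derivative of $h_{kl}$ stay away from zero. Part 1 follows by compactness.

For part 2, note that $h^*_{kl}=h_{kl}+O(1/d)$ on bounded sets. So $p_{kl}\ge c$ at points of the doubled balls where $h_{kl}\le0$. There are such lattice points within $O(1/d)$ of a minimizer, and (6.1) gives $R_k\ge e^{-(J_k+o(1))d}$.

Conversely, let $1/d\le|u|\le C$ and $h_{kl}(u)\ge\delta'$ for a fixed $\delta'>0$. Then $\|\eta(u)\|\le C$, $\|\Gamma(u)\|\le C|u|$ and $d|u|^a\to\infty$. The argument of $\Phi$ in (3.1) is therefore at most $-cd|u|^{a-1/2}$. Since $a<1$, its size is much larger than $\sqrt d$. Such points contribute less than $e^{-Nd}$ for every $N$. Part 2 now follows from (6.1) and part 1.

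For part 3, consider one ball, on whose double $|\partial_rh_{kl}|\ge c$. Let $y\le c'd$ with $c'$ small. Shift the $r$th coordinate by $\lceil y/c\rceil$ lattice steps in the direction that decreases $h_{kl}$. This maps the lattice points of the ball with $dh_{kl}\le y$ injectively to points of the doubled ball with $h_{kl}\le0$. Each step changes the binomial probability by a bounded factor, and $p_{kl}$ is bounded below on the image. This proves the bound for $y\le c'd$. For larger $y$ it follows from $R_k\ge e^{-Cd}$. ∎

### 6.1. Derivation of the error formula

*Proof of Theorem 3.2.* Let $I$ be as in Section 5, with $\nu\ge1$. Let $\mathcal M$ be the event that all nodes of $I$ are misclassified. We prove that, uniformly in $I$,
$$\mathbb P(\mathcal M\cap\mathcal G)\sim\prod_{i\in I}R_{z_i}.\tag{6.2}$$

*Localization.* Let $J_I=\sum_{i\in I}J_{z_i}$. Take $N>J_I$, and large enough for Section 5 to apply with the compact set $\bigcup_k\mathcal B_k$. Then $\mathcal E^c$ is negligible in (6.2).

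The $U_i$ are independent, and $u_i=U_i+O(1/d)$. On bounded sets, the point probabilities of $U_i$ are $1+o(1)$ times those of $U^{(z_i)}$. By Proposition 4.3, on $\mathcal M\cap\mathcal E\cap\mathcal G$ each $U_i$ is bounded and satisfies $\min_lh_{z_il}(U_i)\le o(1)$. By (6.1), this condition on $(U_i)$ has probability at most $e^{-(J_I-o(1))d}$.

Requiring in addition that $\mathcal H$ fails, or that some $U_i\notin\mathcal B_{z_i}$, costs a further factor $e^{-cd}$. This follows from (5.1) and Lemma 6.1(1). Hence
$$\mathbb P(\mathcal M\cap\mathcal G)=\mathbb E\big[\mathbb P_U(\mathcal M\cap\mathcal F);\ U_i\in\mathcal B_{z_i}\text{ for all }i\big]+o\Big(\prod_iR_{z_i}\Big).\tag{6.3}$$

*The conditional probability.* Fix values $U_i\in\mathcal B_{z_il_i}$. On $\mathcal F$ we have $u_i=U_i$, and node $i$ can be assigned only to $k=z_i$ or $l=l_i$. Define its empirical margin by
$$\hat h_i=(\hat c_k-\hat c_l)^\top\hat G^{-1}\{v_i-(\hat c_k+\hat c_l)/2\}.$$
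The node is misclassified if $\hat h_i<0$, and only if $\hat h_i\le0$. By (5.2) and Lemmas 5.2 and 5.3,
$$d\,\hat h_i=d\,h^*_{kl}(U_i)+|U_i|^{-a}b_{kl}^\top\zeta_i+o_P(1),\tag{6.4}$$
$$|d\,\hat h_i-d\,h_{kl}(U_i)|\le C(1+\Xi+\|\zeta_i\|)\quad\text{on }\mathcal F.\tag{6.5}$$
The Gaussian limits of the $b_{kl}^\top\zeta_i$ are independent and nondegenerate. Passing to subsequences along which the $U_i$ converge, we see from (6.4) that
$$\mathbb P_U(\mathcal M\cap\mathcal F)-\prod_ip_{z_il_i}(U_i)\to0\tag{6.6}$$
uniformly.

*Summation.* Let $y_i=\max\{0,d\,h_{z_il_i}(U_i)\}$ and fix $\lambda>0$. Both terms in (6.6) are at most $C_\lambda\exp(-2\lambda\sum_iy_i)$. For the first, use (6.5), the exponential moments in Lemmas 5.2 and 5.3, and the Hölder and Markov inequalities. For the second, use (3.1).

The absolute value of (6.6) is therefore at most $o(1)\exp(-\lambda\sum_iy_i)$. For large $\lambda$, Lemma 6.1(3) gives
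$$\mathbb E[e^{-\lambda y_i};U_i\in\mathcal B_{z_il_i}]\le CR_{z_i}.$$
We may thus replace the conditional probability in (6.3) by the product in (6.6). Independence and Lemma 6.1(2) give (6.2).

*Conclusion.* The case $\nu=1$ is part 1. With Markov's inequality and $\mathbb P(\mathcal G)\to1$, it also gives part 3 when $nR\to0$.

If $nR$ is bounded away from zero, then $d=O(\log n)$, because $J>0$. So (6.2) holds for every $\nu$. Summing over ordered $\nu$-tuples of distinct nodes gives
$$\mathbb E[M(M-1)\cdots(M-\nu+1);\mathcal G]\sim(nR)^\nu .$$
Applied to $M\mathbf 1_{\mathcal G}$, Chebyshev's inequality gives part 2 and the method of factorial moments gives part 3. ∎

### 6.2. Derivation of the comparisons

*Proof of Corollary 3.3.* By Lemma 6.1(2) we may take all $n_r$ equal to $\lfloor n/K\rfloor$. With $U=U^{(1)}$, symmetry gives
$$R\sim(K-1)\,\mathbb E[p_{12}(U);U\in\mathcal B_{12}].$$

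Let $b=\operatorname{sign}(\alpha-\gamma)(e_1-e_2)$ and $X=d\,b^\top U\in\mathbb Z$. By symmetry, $b$ is an eigenvector of $G$, $G^*$ and $T$. It is parallel to $c_1^*-c_2^*$ and orthogonal to $c_1^*+c_2^*$. Hence
$$p_{12}(U)=\Phi\Bigg(-\frac{(1+O(1/d))X+b^\top\eta(U)}{\sqrt{b^\top\Gamma(U)b}}\Bigg).$$

The minimizer of $\Lambda_1$ on $\{b^\top u\le0\}$ is
$$u^\circ=(\sqrt{\alpha\gamma},\sqrt{\alpha\gamma},\gamma,\dots,\gamma)/K,$$
an interior point of $\mathcal B_{12}$. Its first two coordinates agree, so $b^\top\eta(u^\circ)=0$. All the $\mu_k$ equal $\mu=(\alpha+(K-1)\gamma)/K$, and $T^\top b=K\mu^{2a}b/(\alpha-\gamma)$. Therefore
$$b^\top\Gamma(u^\circ)b=\frac{K^2}{(\alpha-\gamma)^2}\sum_ru_r^\circ\Big\{m_{r1}+m_{r2}-4a(1-a)\frac{(m_{r1}-m_{r2})^2}\mu\Big\}=\sigma_a^2 .$$

Let $\mathcal A=\sqrt{\alpha_n\gamma_n}+\sqrt{(1-\alpha_n)(1-\gamma_n)}$. Let $\mathbb P^\circ$ be the law under which the first two binomial coordinates of $dU$ both have success probability $\sqrt{\alpha_n\gamma_n}/\mathcal A$, the others being unchanged. The likelihood ratio of $\mathbb P$ to $\mathbb P^\circ$ is $\mathcal A^{2\lfloor n/K\rfloor}e^{t_nX}$, where
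$$t_n=\frac12\Big|\log\frac{\alpha_n(1-\gamma_n)}{\gamma_n(1-\alpha_n)}\Big|\to t .$$

Under $\mathbb P^\circ$, the vector $U$ leaves any fixed neighborhood of $u^\circ$ with probability $O(e^{-cd})$. By the local limit theorem,
$$\mathbb P^\circ(X=y)\sim(4\pi n\sqrt{\alpha_n\gamma_n}/K)^{-1/2}$$
for each fixed $y$, and these probabilities are $O(d^{-1/2})$ uniformly in $y$. On $\mathcal B_{12}$ we have $p_{12}\le Ce^{-cX^2}$ for $X\ge0$. Dominated convergence now gives the stated formula, with the constant
$$\sum_{y\in\mathbb Z}e^{ty}\,\Phi(-y/\sigma_a).$$
Pairing $y$ with $-y$ shows that this equals $H(\sigma_a)$. Finally, $H$ is strictly increasing, and $\sigma_a$ is uniquely minimized at $a=1/2$. ∎

*Proof of Corollary 3.4.* By (2.2), $b_{12}^\top(c_1+c_2)=0$. So $h_{12}=-h_{21}=b_{12}^\top\psi$, and the minimizers defining $J_1$ and $J_2$ lie on the ray through $\tau_a$. Write $\bar m_k=m_k/\mu_k$. Then
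$$\Lambda_k(y\tau_a)=y\log(y/\mu_k)+y\,\mathrm{KL}(\tau_a\|\bar m_k)-y+\mu_k ,$$
and minimizing over $y\ge0$ gives the formula for $J_k(a)$.

We have $\mu_1>\mu_2$ and
$$\tau_a=\frac{\mu_1^{1-a}\bar m_1+\mu_2^{1-a}\bar m_2}{\mu_1^{1-a}+\mu_2^{1-a}} .$$
As $a$ increases, $\tau_a$ moves toward $\bar m_2$. Thus $J_1(a)$ strictly increases and $J_2(a)$ strictly decreases. It follows that $J(1/2)>J(0)$ if $J_1(0)<J_2(1/2)$, and that $J(1/2)<J(0)$ if $J_1(0)>J_2(1/2)$.

As $\gamma\to\sqrt{\alpha\beta}$, the vectors $\bar m_1$ and $\bar m_2$ approach a common positive limit. The quadratic expansion of the divergence gives
$$\frac{J_1(0)}{J_2(1/2)}\sim\frac{\mu_1\mu_2^2/(\mu_1+\mu_2)^2}{\mu_1\mu_2/(\sqrt{\mu_1}+\sqrt{\mu_2})^2}=\Big(\frac{\sqrt{\mu_1\mu_2}+\mu_2}{\mu_1+\mu_2}\Big)^2 .$$
The limit is less than one, which proves part 1.

As $\gamma\to0$, we have $\bar m_k\to e_k$, while both coordinates of $\tau_a$ stay away from zero. Both divergences tend to infinity, so $J_1(0)\to\alpha/2$ and $J_2(1/2)\to\beta/2$. This proves the inequality in part 2.

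In the same limit, $\Sigma_k-(1-a)^2c_kc_k^\top/\mu_k\to0$. By (2.2), $\operatorname{tr}(G^{-1}\Sigma_k)\sim(1-a)^2/(\pi_k\mu_k)$. Theorem 3.1 then gives the variance ratio $1/4$. ∎

## 7. Summary and discussion

We have replaced the variance comparison of Sarkar and Bickel by an asymptotically exact comparison of misclassification rates. Normalization acts in two ways. It moves the $k$-means boundary in the space of profiles, which can raise or lower the exponent. It also changes the noise that a node inherits from its neighbors, which affects the constant. In the balanced planted partition only the second effect is present, and the usual normalization is the best member of the family $D^{-a}AD^{-a}$, $0\le a<1$.

By Proposition 4.3, each of these embeddings is to first order an invertible function of the profile. The differences in exponent therefore come from applying $k$-means in different coordinates, and a different clustering rule may rank the embeddings differently.

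Our analysis keeps $K$ and $B$ fixed and requires $\rho_n\to0$. It does not cover degrees of smaller order than $\log n$, where our bounds on $A$ and on the rows of $\hat Q$ are unavailable. Extending the formula to regularized matrices in that regime, and to degree-corrected blockmodels, remains to be done.

## References

[1] Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* **48**.

[2] Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In *Proc. FOCS 2015*.

[3] Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44**.

[4] Cape, J., Tang, M. and Priebe, C. E. (2019). On spectral embedding performance and elucidating network structure in stochastic blockmodel graphs. *Network Science* **7**.

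[5] Deng, S., Ling, S. and Strohmer, T. (2021). Strong consistency, graph Laplacians, and the stochastic block model. *J. Mach. Learn. Res.* **22**.

[6] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

[7] Hoffman, C., Kahle, M. and Paquette, E. Spectral gaps of random graphs and applications. arXiv:1201.0425.

[8] Park, J. and Hao, N. (2026). Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs. arXiv:2608.10845.

[9] Rohe, K., Chatterjee, S. and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.* **39**.

[10] Sarkar, P. and Bickel, P. J. (2015). Role of normalization in spectral clustering for stochastic blockmodels. *Ann. Statist.* **43** 962–990.

[11] Tang, M. and Priebe, C. E. (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *Ann. Statist.* **46**.

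[12] Zhang, A. Y. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.

[13] Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.
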